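# THE COMPLEXITY OF THE PRODUCTION RATE VARIATION PROBLEM (PRVP): ALMOST LINEAR TIME FOR A COMMON CONVEX DISCREPANCY, AND HARDNESS FOR BINARY DEMANDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a PRV problem with $U$ units and any number $V$ of variants, it is shown that a sum of discrepancies, measured by a convex function common to all variants, can be minimized in time $U^{1+o(1)}$. The assignment costs are assumed to be polynomially bounded integers computable in polylogarithmic time. When the demands are written in binary and $V$ is part of the input, the maximum deviation problem is shown to be co-NP-complete, and computing the least total squared or absolute deviation is shown to be #P-hard. Under the Strong Exponential Time Hypothesis, none of these optimal values can be computed in time $U^{1-\varepsilon}V^{O(1)}$.

## 1. Introduction

A just-in-time assembly line has to turn out $U$ units, one per cycle, of which $u_i$ belong to variant $i$ $(1\le i\le V)$. The PRV problem, formulated by Miltenburg (1989), asks for a sequence in which the cumulative output of every variant stays close to proportional.

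Kubiak and Sethi (1991) reduced the minimization of total deviation to an assignment problem of order $U$. Bautista, Companys and Corominas (1994), whose paper is our starting point, extended the reduction to arbitrary convex discrepancy functions. This gives time $O(U^3)$ with the Hungarian method, and $U^{2+o(1)}$ with the flow algorithm of van den Brand et al. (2023). Networks with a node for each variant and instant, like that of Cembrano et al. (2025) for apportionment, have size of order $UV$, which is again quadratic when variants are numerous. For the maximum deviation, Steiner and Yeomans (1993) gave an $O(U\log U)$ procedure.

The data, however, occupy only $O(V\log U)$ bits, so none of these procedures is polynomial. Brauner and Crama (2004) proved that the maximum deviation problem belongs to co-NP and is polynomial for fixed $V$, and left its general complexity open. To our knowledge that question has remained unanswered, as has its counterpart for total deviation. Kubiak (2009) gives a general account of the subject.

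Hardness is known for other periodic scheduling problems, among them sporadic task scheduling (Eisenbrand and Rothvoß, 2010; Ekberg and Yi, 2015) and pinwheel scheduling (Kleinberg and Mishra, 2026; Fotakis et al., 2026). A reduction to the PRV problem has little freedom: it can choose only the rates, which must add up to one, and the bound on the objective.

This paper speeds up the assignment approach and proves hardness for both objectives. Section 2 fixes the notation. Section 3 gives the almost linear procedure, and Section 4 the lower bounds. Section 5 contains examples and Section 6 the conclusions. The longer proofs are in four appendices.

## 2. The PRV problem: evaluation of sequences

Let $r_i=u_i/U$. Let $x_{ih}$ be the output of variant $i$ in the first $h$ positions, and $t_{ik}$ the position of its $k$-th unit. The objectives are

$$z_S=\sum_{h=1}^U\sum_{i=1}^V F_i(x_{ih}-r_ih,\,h),\qquad z_m=\max_{i,h}|x_{ih}-r_ih|,$$

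where each $F_i(e,h)$ is convex in $e$. Their minima are denoted by $z_S^*$ and $z_m^*$. Any discrepancy $f_i(x,h)$ which is convex in $x$ can be written in this way.

Variants with the same function $F_i$ form a *class*, and $G$ is the number of classes. Miltenburg's four objectives, given by $e^2$, $|e|$, $e^2/h^2$ and $|e|/h$, all have $G=1$.

The *level* of unit $(i,k)$ at instant $h$ is

$$\ell_{ik}(h)=k-r_ih .$$

Two facts are taken from Bautista, Companys and Corominas (1994). The first is their reduction. Up to a constant, $z_S$ equals $\sum_{i,k}\varphi_{ik}(t_{ik})$, where

$$\varphi_{ik}(t)=\sum_{h=t}^U\big[F_i(\ell_{ik}(h),h)-F_i(\ell_{ik}(h)-1,h)\big].\tag{1}$$

An optimal assignment of units to positions for the matrix $\varphi$ yields an optimal sequence, by reading off the variant in each position.

The second fact concerns the largest fractions (LF) rule. Call a sequence an *LF sequence* if

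$$x_{ih}-r_ih\le x_{jh}+1-r_jh\qquad\text{for all } i,j,h.\tag{2}$$

In words, no unit already sequenced has a higher level than a unit still waiting. Such a sequence need not exist. If it does, it minimizes $z_S$ whenever $G=1$. Indeed, the bracket in (1) is nondecreasing in the level, so no exchange of sequenced units for waiting ones can lower the cost at any instant. Since the deviations add up to zero, (2) also implies $|x_{ih}-r_ih|<1$.

## 3. The PRV problem: determination of optimal sequences

**Theorem 1.** *Let the $F_i(\cdot,h)$ be convex and the variants be given in $G$ classes. Suppose that the $\varphi_{ik}(t)$ are integers of absolute value at most $C$, each computable in time $\log^{O(1)}(UC)$. Then a sequence minimizing $z_S$ can be found deterministically in time $(GU)^{1+o(1)}\log^{O(1)}(UC)$.*

*Proof.* Let $c$ be a nonnegative integer matrix obtained from $\varphi$ by subtracting row and column constants. Only these constants are stored. Number the rows of each class $1,2,\dots$ by nondecreasing rate.

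Take rows $p<q$ of one class. By (1) and convexity,

$$[c_q(t)-c_p(t)]-[c_q(t+1)-c_p(t+1)]$$

is nonnegative if $\ell_q(t)\ge\ell_p(t)$, and nonpositive if $\ell_q(t)\le \ell_p(t)$. Moreover, $\ell_q-\ell_p$ is nonincreasing. Let $\beta_{pq}$ be the first position with $\ell_q\le\ell_p$, or $U$ if there is none. Then

$$c_q-c_p\ \text{ is nonincreasing on }[1,\beta_{pq}]\text{ and nondecreasing on }[\beta_{pq},U].\tag{3}$$

Within each class, split the entries as $c_q(t)=\mu_q(t)+\nu_q(t)$, where

$$\mu_q(t)=\min_{p\le q}c_p(t),\qquad \nu_q(t)=\max_{p\le q}\,[c_q(t)-c_p(t)].$$

Both parts are nonnegative. The first is nonincreasing down each column. By (3), the second is quasi-convex along each row.

Let $\tilde c_q(t)$ be the largest power of two not exceeding $\max(\mu_q(t),\nu_q(t))$, or zero if both parts vanish. Then

$$\tilde c\le c\le4\tilde c.\tag{4}$$

**Appendix 1** uses these properties of $\mu$ and $\nu$ to solve the assignment problem for $\tilde c$ within the time stated in the theorem. If the optimal value is $\tilde\Gamma$, it also supplies integers $y_q,\eta_t$ such that

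$$-\tilde\Gamma\le y_q+\eta_t\le\tilde c_q(t),\qquad\sum_qy_q+\sum_t\eta_t=\tilde\Gamma,\tag{5}$$

where $q$ now ranges over the rows of all classes. Starting from $c=\varphi+C$, we proceed as follows.

**Step 1.** Solve the assignment problem for $\tilde c$. If $\tilde\Gamma=0$, return the assignment found.

**Step 2.** Replace $c_q(t)$ by $c_q(t)-y_q-\eta_t$, and repeat Step 1.

By (4) and (5), $c$ remains nonnegative. By (4), the assignment returned has cost zero for $c$. It is therefore optimal for $c$, and hence for $\varphi$.

Let $\Gamma$ be the optimal value for the current $c$. Initially $\Gamma\le2UC$, and Step 2 lowers it by $\tilde\Gamma\ge\Gamma/4$. There are thus $O(\log(UC))$ iterations. In each one no entry grows by more than $\tilde\Gamma$, so the entries never exceed $4UC$. ∎

Repeatedly correcting an approximate dual solution is a familiar idea from cost scaling; see also Zuzic (2023) for transshipment. What makes it effective here is the splitting $c=\mu+\nu$, which requires nothing of the common function except convexity.

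For $F_i=|e|^\rho$, with $\rho$ a fixed positive integer, the numbers $U^\rho\varphi_{ik}(t)$ are polynomially bounded integers given by power-sum formulas. An exact optimum is therefore obtained in time $U^{1+o(1)}$ for any $V$. The same holds for any fixed common convex function made of finitely many polynomial pieces with rational coefficients and breakpoints.

For $e^2/h^2$ and $|e|/h$, round the weights $1/h^2$ or $1/h$ down to multiples of $2^{-j}\le\varepsilon/(2U^3)$. This lowers the value of any sequence by at most $\varepsilon$. The entries (1) can then be read from prefix sums of the weights and of $h$ times the weights. A sequence within $\varepsilon<1$ of the optimum is obtained in time $U^{1+o(1)}\log^{O(1)}(2/\varepsilon)$.

The factor $G$ cannot be dropped in general. If all $u_i=1$ and the $F_i$ are unrelated, any matrix can occur as $\varphi$.

## 4. The PRV problem: determination of optimal values

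Writing out a sequence takes $U$ steps, but its optimal value might conceivably be found much faster. In this section the input is the list $u_1,\dots,u_V$ in binary, together with a rational bound $B$ in the decision problems.

**Theorem 2.** *Deciding whether $z_m^*\le B$ is co-NP-complete.*

Call a convex function $F(e)$ *admissible* if it agrees with a rational polynomial on each of $[-1,0]$ and $[0,1]$, and is not affine on $[-1,1]$. Examples are $|e|$, $e^2$ and all $|e|^\rho$ with $\rho$ a positive integer.

**Theorem 3.** *Let all variants have the same fixed admissible function $F$. Then computing $z_S^*$ is #P-hard, and deciding whether $z_S^*\le B$ is PP-hard. In particular, the decision problem is both NP-hard and co-NP-hard.*

The Strong Exponential Time Hypothesis (SETH; see Impagliazzo and Paturi, 2001) asserts that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $v$ variables cannot be solved in time $O(2^{(1-\varepsilon)v})$.

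**Theorem 4.** *Under SETH, neither of the decision problems in Theorems 2 and 3 can be solved in time $U^{1-\varepsilon}V^{O(1)}$ for any $\varepsilon>0$.*

*Proof of Theorems 2–4.* Fix $w\ge3$. Let $\Phi$ be a $w$-CNF formula with a sufficiently large number $v$ of variables, and with $\#\Phi$ satisfying assignments. **Appendix 2** turns it into a system of conditions on residues which has $R=2^g\,\#\Phi$ solutions, for a known $g$. From this system, **Appendices 3 and 4** construct in polynomial time two PRV instances, each with

$$V\le v^{O(1)},\qquad U\le2^{v+o(v)}.\tag{6}$$

In the first, $z_m^*\le B$ if and only if $R=0$. Together with membership in co-NP (Brauner and Crama, 2004), this proves Theorem 2.

In the second, $z_S^*=Z_0+\gamma R$, where the rationals $Z_0$ and $\gamma>0$ are computable in polynomial time. For $w=3$, computing $\#\Phi$ is #P-complete (Valiant, 1979), and comparing it with a given binary threshold is PP-complete. This proves Theorem 3.

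By (6), a running time $U^{1-\varepsilon}V^{O(1)}$ would solve $w$-SAT in time $2^{(1-\varepsilon)v+o(v)}$ for every $w$. This proves Theorem 4. ∎

## 5. Examples

Take $u=(1,3,3)$ and $F=e^2$. There is no LF sequence, since the LF rule gives variant 1 one unit at $h=3$ and none at $h=4$. **Table 1** shows $7\varphi$ with its row minima subtracted, and the resulting splitting. Each of the last three rows occurs twice.

| Units | $c$ | $\mu$ | $\nu$ | $\tilde c$ |
|---|---|---|---|---|
| (1,1) | 9 4 1 0 1 4 9 | 9 4 1 0 1 4 9 | 0 0 0 0 0 0 0 | 8 4 1 0 1 4 8 |
| (2,1), (3,1) | 1 0 5 16 33 56 85 | 1 0 1 0 1 4 9 | 0 0 4 16 32 52 76 | 1 0 4 16 32 32 64 |
| (2,2), (3,2) | 27 12 3 0 3 12 27 | 1 0 1 0 1 4 9 | 26 12 2 0 2 8 18 | 16 8 2 0 2 8 16 |
| (2,3), (3,3) | 85 56 33 16 5 0 1 | 1 0 1 0 1 0 1 | 84 56 32 16 4 0 0 | 64 32 32 16 4 0 1 |

Table 1

Here $\Gamma=6$ and $\tilde\Gamma=5$, with $y=1,1,2,1$ for the four kinds of row and $\eta=(0,-1,0,-2,0,-1,0)$. The first iteration lowers $\Gamma$ to 1 and the second to 0. An optimal sequence is 2-3-1-2-3-2-3, with $z_S^*=18/7$.

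The construction of Appendix 3 can be seen with $D=4$ and two fractions of denominator 5. It gives $U=660$, with 88 variants of demand 5 and four further variants.

- The fractions $1/5,\,2/5$ give the demands 53, 54, 56, 57. No $n$ puts both $n/5$ and $2n/5$ more than $1/4$ away from the integers, and so $z_m^*<43/44$.
- The fractions $1/5,\,1/5$ give the demands 54, 54, 56, 56. Now $n=2$ has the corresponding property, and so $z_m^*\ge43/44$. A smaller deviation would require $88\cdot2+2\cdot21+2\cdot22=262$ units in the first 261 positions.

## 6. Conclusions

For a common convex discrepancy with efficiently computable integer costs, the assignment problem of Bautista, Companys and Corominas can be solved without forming its matrix, in time almost linear in $U$. For total squared deviation, total absolute deviation and maximum deviation, the optimal value cannot be computed in time polynomial in the size of the data unless P = NP. Under SETH, the best exponent of $U$ for these three values is exactly 1, even allowing polynomial factors in $V$.

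Theorem 1 is an asymptotic result, and the flow algorithm on which it rests is not at present practical. The lower bounds let $V$ grow. They leave open the complexity of $z_S^*$ for fixed $V$, and that of finding a single position of an optimal sequence.

## Appendix 1

**The assignment problem for $\tilde c$ can be solved, with duals satisfying (5), in time $(GU)^{1+o(1)}\log^{O(1)}(UC)$**

We use two deterministic algorithms for networks with $A$ arcs and integer data bounded by $W$.

- An exact minimum-cost flow, which may be taken integral, is found in time $A^{1+o(1)}\log^2W$ (van den Brand et al., 2023, Theorem 1.1).
- Shortest distances from a source, with negative arcs but no negative cycle, are found in time $O(A\log^8A\,\log(AW))$ (Haeupler, Jiang and Saranurak, 2025, Theorem 1.1).

Halve $\{1,\dots,U\}$ recursively, and call the resulting intervals *basic*. Each position lies in $O(\log U)$ basic intervals, and each interval splits into $O(\log U)$ of them.

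*Computing the splitting.* Fix a class. For $\theta\ge0$ let

$$I_q(\theta)=\{t:\ c_q(t)-c_p(t)<\theta\ \text{ for all }p<q\}.$$

By (3) this is an interval, possibly empty. For $q=1$ it contains all positions. The minimum $\mu_q(t)$ is attained by the last row $p\le q$ with $t\in I_p(0)$.

Process the rows in order. Once $I_p(0)$ is known, split it into basic intervals and append $p$ to a list kept for each of them. A row attaining $\mu_q(t)$, for any processed $q$, can then be found by $O(\log U)$ binary searches in these lists.

The interval $I_q(\theta)$ is found by bisection. At a trial position $t$, take a row $p$ attaining $\mu_{q-1}(t)$. If $c_q(t)-c_p(t)<\theta$, then $t\in I_q(\theta)$, and two further bisections locate the ends. Otherwise (3) excludes all positions up to $t$ if $t\le\beta_{pq}$, and all positions from $t$ onwards if $t>\beta_{pq}$.

For $s=0,1,\dots,\lceil\log_2(4UC+1)\rceil$, let $\kappa_s(t)$ be the first row with $\mu_q(t)<2^s$, or $\infty$ if there is none. It too is found by bisection. We have

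$$\max(\mu_q(t),\nu_q(t))<2^s\iff t\in I_q(2^s)\ \text{ and }\ \kappa_s(t)\le q.\tag{7}$$

Moreover, $\tilde c_q(t)$ is the least value of $\lfloor2^{s-1}\rfloor$ over those $s$ for which (7) holds. Over all classes, these computations take time $GU\log^{O(1)}(UC)$.

*The network.* We compress (7) in the manner of Feder and Motwani (1995) and Cabello et al. (2024). Each row is a node of supply 1, and each position is a node of demand 1.

For each class, each $s$ and each basic interval, build a chain with one node for each position of the interval, in nonincreasing order of $\kappa_s$. Each chain node has arcs of cost zero to its successor and to its own position.

For each row $q$ and each $s$, split $I_q(2^s)$ into basic intervals. In each corresponding chain of its class, join $q$ to the first node with $\kappa_s\le q$, if there is one, at cost $\lfloor2^{s-1}\rfloor$. All capacities are $U+1$.

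The network is acyclic and has $O(GU\log U\log(UC))$ arcs. By (7), the cheapest path from $q$ to $t$ costs $\tilde c_q(t)$. A minimum-cost flow therefore costs $\tilde\Gamma$.

To extract an optimal assignment, traverse each chain with a stack. Push the rows whose flow enters at the current node, and pop one whenever flow leaves for a position.

*The duals.* No arc is saturated, and the residual network has no negative cycle. Let $\pi(a)$ be the least cost of a residual path ending at node $a$, the empty path included. One shortest-path computation gives all these values.

Negative residual arcs are reversals of arcs carrying flow, so $-\tilde\Gamma\le\pi\le0$. Along each original arc, $\pi$ increases by at most the cost of the arc, with equality if the arc carries flow. Hence $y_q=-\pi(q)$ and $\eta_t=\pi(t)$ satisfy (5). ∎

## Appendix 2

**Satisfying assignments can be counted by counting multiples which stay away from the integers**

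Write $\|\xi\|$ for the distance from $\xi$ to the nearest integer. From $\Phi$ we construct, in polynomial time:

- a power of two $D\ge4$ and an odd number $Q\le2^{v+o(v)}$;
- irreducible fractions $a_j/q_j\in(0,1)$, for $1\le j\le K$, with $K\ge3$, $q_j\mid Q$ and $q_j<2D$.

Both $D$ and $K$ will be $v^{O(1)}$. Put $\xi_j=na_j/q_j$, and call the integer $n$ *clear* if $\|\xi_j\|>1/D$ for all $j$. Let $R$ be the number of clear residues modulo $Q$. The encoding of truth values by residues goes back to Stockmeyer and Meyer (1973).

Let $b=\lceil2\log_2v\rceil$, $X=2^{b+1}$ and $D=X^w$. Divide the variables into $g=\lceil v/b\rceil$ groups of at most $b$. For large $v$ we have $g\ge w$, and the prime number theorem provides distinct primes $p_1,\dots,p_g$ in $(X,2^{1/w}X)$. Their product $Q$ is at most $2^{(b+2)g}=2^{v+o(v)}$.

Number the assignments of each group $1,2,\dots$, and represent assignment $s$ by the two residues $\pm s$ modulo the prime of the group. These residues are distinct and nonzero.

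Let $q$ be a product of $w$ of the primes. Call an invertible residue $c$ modulo $q$ *bad* if one of its $w$ components represents no assignment, or if the assignments represented falsify a clause whose variables all lie in those groups. Then $c$ is bad if and only if $-c$ is bad.

The list of fractions consists of $1/p_1,\dots,1/p_g$ and, for each such $q$ and each bad $c$, the fraction $a/q$ with $ac\equiv1\pmod q$. Thus $K\le g+2Dg^w$.

Since $p_i<D$, the condition $\|n/p_i\|>1/D$ means that $p_i\nmid n$. Since $D<q<2D$, the condition $\|na/q\|>1/D$ means that $n\not\equiv0,\pm c\pmod q$. Hence $n$ is clear exactly when it represents a satisfying assignment. The Chinese remainder theorem gives $R=2^g\,\#\Phi$. ∎

For later use, note that $\pm\xi_j+s/D$ is never an integer when $0<s<D$, because $q_j$ is odd. Also,

$$\Big\lfloor\xi_j+\frac\sigma D\Big\rfloor+\Big\lfloor-\xi_j+\frac\sigma D\Big\rfloor=\begin{cases}-1&\text{if }\|\xi_j\|>1/D,\\-1+\sigma&\text{otherwise,}\end{cases}\qquad(\sigma=\pm1).\tag{8}$$

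## Appendix 3

**There are an instance and a bound $B$ such that $z_m^*\le B$ exactly when no integer is clear**

Let $M$ be the least integer exceeding $K+1$ and all the $2q_j$. Put

$$N=D(K+1)M,\qquad U=NQ,\qquad\delta=\frac{K+1}N=\frac1{DM}.$$

Then $4K\delta<1$. Take $N-2KM$ *filler* variants of rate $1/N$ and, for each $j$, two *test* variants of rates

$$r_j^\pm=\frac{M\pm a_j/q_j}N.$$

The rates add up to one, the demands are integers, and (6) holds. The fillers have the smallest rate. Let $B=1-\delta-1/U$. Since $\delta$ and all deviations are multiples of $1/U$, the condition $z_m\le B$ is equivalent to $z_m<1-\delta$.

With $L_i(t)=\lfloor r_it+\delta\rfloor$, this condition reads

$$L_i(t)\le x_{it}\le-L_i(-t)\qquad(0\le t\le U).\tag{9}$$

Let $E(t)=\sum_iL_i(t)-t$, an integer-valued function of period $U$.

**Proposition.** *Some sequence satisfies (9) if and only if $E(t)\le0$ for all integers $t$.*

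Necessity follows by summing (9) over $i$.

For sufficiency we use the matching criterion of Steiner and Yeomans (1993) and Brauner and Crama (2004). Condition (9) confines each unit to an interval of positions. That of unit $(i,k)$ lies in $(s,t]$ when $-L_i(-s)<k\le L_i(t)$. By Hall's theorem for intervals, it is enough to show that, for $0\le s\le t\le U$,

$$\sum_i\max(0,n_i)\le t-s,\qquad\text{where } n_i=L_i(t)+L_i(-s).$$

Now

$$r_i(t-s)+2\delta-2<n_i\le r_i(t-s)+2\delta .$$

If the fillers have $n_i\ge1$, then $r_i(t-s)+2\delta\ge1$ for every variant. All $n_i$ are then nonnegative, and the sum is $t-s+E(t)+E(-s)\le t-s$. Otherwise only the tests contribute, and the sum is an integer not exceeding $t-s+4K\delta<t-s+1$. This proves the proposition.

It remains to evaluate $E$. Write $t=nN-s$, with $K+1-N<s\le K+1$. Every filler has $L_i(t)=n$, so $E(t)=s+\sum_jT_j$, where

$$T_j=\lfloor\xi_j-r_j^+s+\delta\rfloor+\lfloor-\xi_j-r_j^-s+\delta\rfloor\le2\delta-\frac{2Ms}N.$$

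- If $s\le0$, then $E(t)\le s(1-2KM/N)+2K\delta<1$.
- If $1\le s\le K$, then each $T_j$ is negative, because $M>K+1$. Hence $E(t)\le s-K\le0$.
- If $s=K+1$, then $r_j^\pm s-\delta$ differs from $1/D$ by less than $2\delta<1/(Dq_j)$. The numbers $\pm\xi_j-1/D$ are at least $1/(Dq_j)$ away from the integers, so $T_j$ is given by (8) with $\sigma=-1$. Hence $E(t)=1$ if $n$ is clear, and $E(t)\le0$ otherwise.

Therefore $z_m^*\le B$ if and only if $R=0$. ∎

## Appendix 4

**For every admissible $F$ there is an instance with $z_S^*=Z_0+\gamma R$, where $Z_0$ and $\gamma>0$ are computable in polynomial time**

The instance will have an LF sequence which can be described explicitly. In it, one special variant is pushed a single step from its preferred positions at places corresponding to clear residues. All the remaining cost can be summed efficiently.

### The instance

Choose distinct primes $b_j^\pm>D+1$ with $b_j^\pm\equiv\pm a_j\pmod{q_j}$. To do so, take the least prime $p>2D+2K$, and prescribe for them the distinct residues $D+2,\dots,D+2K+1$ modulo $p$. By Linnik (1944), every invertible residue class modulo $d$ contains a prime of size $d^{O(1)}$. The $b_j^\pm$ are therefore polynomially bounded and can be found by trial.

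The rates are $r_i=\alpha_i/N$, with the following *speeds* $\alpha_i$.

| Variants | Number | Speed |
|---|---|---|
| tests | two for each $j$ | $1+b_j^\pm/q_j$ |
| gates | $(K-1)D-1$ | $1+1/D$ |
| probe | 1 | $2+1/D$ |
| fillers | $N-A$ | 1 |

Table 2

Here $A$ is the sum of the speeds of the non-fillers, which is an integer. We take $N=A^5$ and $U=NDQ$. The rates add up to one, the demands are integers, and (6) holds.

The number of non-fillers, their speeds and the denominators of their speeds are all at most $A$. The numerators of their fractions $\alpha_i-1$ are $1$, $D+1$ and the $b_j^\pm$. These are pairwise coprime and at most $A^2$.

### An LF sequence

Allow all integers as unit indices $k$ and as positions $h$. Then $x_{ih}$ is the index of the last unit of variant $i$ sequenced by instant $h$, and we require $\sum_ix_{ih}=h$. We construct a sequence of period $U$ which satisfies (2). Since (2) forces $x_{i0}=0$ and $x_{iU}=u_i$, its positions $1,\dots,U$ form an optimal sequence.

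The sequence alternates between two kinds of segment.

- *Junction $n$* contains the non-filler units whose level at instant $nN$ lies in $[0,1]$.
- *Stretch $n$* contains unit $n+1$ of every filler, and the non-filler units whose level is above 1 at $nN$ and below 0 at $(n+1)N$.

Every unit belongs to exactly one segment, since non-filler speeds exceed 1. Counting units, junction $n$ occupies the positions $nN-s_n+1,\dots,nN+s_n'$, where

$$s_n=\sum_i(\alpha_in+1-\lceil\alpha_in\rceil),\qquad s_n'=\sum_i(\lfloor\alpha_in\rfloor+1-\alpha_in).$$

Both sums are over the non-fillers and lie in $(0,A]$. In junction $n$ and stretch $n$, we call $h-nN$ the *offset* of position $h$.

*Stretches.* The level of a non-filler unit $(i,k)$ falls to the filler level $n+1-h/N$ at $h=N\tau$, where

$$\tau=\frac{k-n-1}{\alpha_i-1}.$$

The unit belongs to stretch $n$ exactly when $n<\tau<n+1$. It belongs to an earlier segment if $\tau\le n$, and to a later one if $\tau\ge n+1$.

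The denominator of $\tau$ divides the numerator of $\alpha_i-1$. By coprimality, the values of $\tau$ within the stretch are distinct. They are thus at least $A^{-4}$ apart, and at least $A^{-2}$ away from the integers. Hence the positions $\lceil N\tau\rceil$ are distinct and lie in the stretch.

Put each of these units in position $\lceil N\tau\rceil$, and the fillers in the remaining positions in order of index. At every instant of the stretch, sequenced units have level at most $n+1-h/N$, and waiting units have at least that level. So (2) holds.

*Junctions.* Order the units of junction $n$ by increasing level at $nN$, and call those of equal level a *bundle*. Distinct levels at $nN$ differ by at least $A^{-2}$. Within the junction, the difference between two levels stays within $A^2/N=A^{-3}$ of its value at $nN$. Thus only units tied at $nN$ can violate (2). Of two such units with different speeds, the slower is lower before $nN$ and the faster is lower after $nN$.

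Ties with fillers are harmless. The sequenced fillers of level 0 are slowest, and the bundle of level 0 ends at position $\sum_i\lfloor\alpha_in\rfloor\le nN$. The waiting fillers of level 1 are slowest, and the bundle of level 1 begins after position $\sum_i\lceil\alpha_in\rceil\ge nN$. These two sums run over all variants.

It remains to order each bundle. If $D\mid n$, put $\lambda=1/2$. Otherwise the gates and the probe have a common level $\lambda=s/D$, with $s\equiv-n\pmod D$ and $0<s<D$, and they form the *central bundle*. In neither case does a test have level $\lambda$.

The units of level at most $\lambda$ end at position $\sum_i\lfloor\alpha_in+\lambda\rfloor$. Let

$$T=\sum_j\big(\lfloor\xi_j+\lambda\rfloor+\lfloor-\xi_j+\lambda\rfloor\big),$$

each of whose $K$ terms lies in $\{-1,0,1\}$. If $D\mid n$, then $T=0$ and these units end at offset 0. If $D\nmid n$, the first and last offsets of the central bundle are

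$$o_1=1-(K-1)(D-s)+T,\qquad o_2=(K-1)s+T.$$

From $K\ge3$ and (8) we obtain:

- $o_2\ge-1$, with equality exactly when $s=1$ and $n$ is clear;
- $o_1\le2$, with equality exactly when $s=D-1$ and $n$ is clear.

Call the junction *exceptional* in these two cases of equality.

Bundles below $\lambda$ end at offset at most 1, so they are partly sequenced only at instants $h\le nN$. Order them slowest first. Bundles above $\lambda$ begin at offset at least 0, so they are partly sequenced only at instants $h\ge nN$. Order them fastest first. Equal speeds are ordered by index.

In a non-exceptional junction, a central bundle contains offset 0 or 1. Put the probe at the smaller of those it contains. The probe is then waiting before $nN$, while it is higher than the gates, and sequenced after $nN$, when it is lower.

If $o_2=-1$, put the probe last in its bundle, at offset $-1$. If $o_1=2$, put it first, at offset 2. In all cases (2) holds, and the construction repeats when $n$ increases by $DQ$.

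### The cost of a unit

On $[0,1]$, the function $F(y)-F(y-1)$ agrees with a nondecreasing polynomial $\Delta(y)$. If $\Delta$ were constant, convexity would make $F$ affine on $[-1,1]$. So $\Delta$ is strictly increasing on $[0,1]$.

Choose rational polynomials $\hat F$ and $H_i$, of bounded degree, with

$$\hat F(y)-\hat F(y-1)=\Delta(y),\qquad H_i(y)-H_i(y-r_i)=\hat F(y).$$

Put $P_i(y)=H_i(y)-H_i(y-1)$, making the same choice for variants of equal rate. Then

$$P_i(y)-P_i(y-r_i)=\Delta(y).\tag{10}$$

In an LF sequence, $x_{ih}-r_ih$ is either $-\{r_ih\}$ or $1-\{r_ih\}$, where braces denote the fractional part. The function $F-\hat F$ has the same value at these two points. Moreover,

$$\sum_{h=t_{ik}}^{t_{i,k+1}-1}\hat F(k-r_ih)=H_i(\ell_{ik}(t_{ik}))-H_i(\ell_{i,k+1}(t_{i,k+1})-1).$$

Summing over a full period gives

$$z_S^*=\sum_{i}\sum_{h=1}^U(F-\hat F)(-\{r_ih\})+\sum_i\sum_{k=1}^{u_i}P_i(\ell_{ik}(t_{ik})).\tag{11}$$

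The first double sum is computable in polynomial time, since each $\{r_ih\}$ has a period which divides $U$ and is at most $NA$. We call the terms of the second sum the *costs* of the units. By periodicity, they may be summed over the junctions and stretches with $0\le n<DQ$.

### The exceptional junctions

In a central bundle, let $\psi(o)$ be the cost of the probe at offset $o$ minus the cost of a gate at that offset. By (10),

$$\psi(o)-\psi(o+1)=\Delta\Big(\lambda-\frac{(2+1/D)\,o}N\Big)-\Delta\Big(\lambda-\frac{(1+1/D)\,o}N\Big).$$

For $|o|\le1$ both arguments lie in $(0,1)$. Hence $\psi(0)=\psi(1)$, and the following two constants are positive:

$$\gamma_1=\psi(-1)-\psi(0)\ \text{ at }\lambda=\frac1D,\qquad\gamma_2=\psi(2)-\psi(1)\ \text{ at }\lambda=1-\frac1D.$$

Define $Y(n)$ as the cost of junction $n$ and stretch $n$, with one modification. If there is a central bundle, all its positions are charged as gates and $\psi(0)$ is added.

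The true cost equals $Y(n)$ except at the exceptional junctions, where it is greater by $\gamma_1$ or $\gamma_2$. Since $D$ and $Q$ are coprime, each of the two kinds occurs $R$ times in $0\le n<DQ$. The second sum in (11) is therefore

$$\sum_{n=0}^{DQ-1}Y(n)+(\gamma_1+\gamma_2)R.\tag{12}$$

### Summing $Y$

Call a function of $n$ *simple* if it is given as a sum of polynomially many terms, each computable in polynomial time and each with a known, polynomially bounded period dividing $DQ$. A simple function can be summed over $0\le n<DQ$ in polynomial time, by enumerating one period of each term. Sums of polynomially many simple functions are simple, and so are products of a bounded number of them. We show that $Y$ is simple.

Label the possible non-filler units of junction $n$ and stretch $n$ by $i$ and by $k-\lfloor\alpha_in\rfloor\in\{0,\dots,A+1\}$. For a fixed label, the level at $nN$ has period $D$ or $q_j$ in $n$. This level determines whether the unit is in the junction, whether it is in the stretch, and its offset in the latter case. All these functions are simple, as are $s_n$, $s_n'$ and $s_{n+1}$.

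For the purpose of computing $Y$, order the central bundle by index. Whether two labelled units both lie in the junction, with the first preceding the second, is then determined by their two levels and by $n\bmod D$. The offset of a junction unit is $1-s_n$ plus a sum of such indicators, so it is simple.

The charge for a non-filler unit is a polynomial of bounded degree in its level at $nN$ and its offset. For a fixed label, which polynomial applies depends only on that level and on $n\bmod D$. These charges are therefore simple. So is the added term $\psi(0)$, which has period $D$.

Finally, the cost of a filler is a fixed polynomial in its offset. The total for the fillers is the sum of this polynomial over the offsets $s_n'+1,\dots,N-s_{n+1}$, less its values at the offsets of the non-fillers of the stretch. The first part is a polynomial of bounded degree in $s_n'$ and $s_{n+1}$, and both parts are simple.

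Thus $Y$ is simple. By (11) and (12), $z_S^*=Z_0+\gamma R$, where $\gamma=\gamma_1+\gamma_2>0$ and $Z_0$ are computable in polynomial time. ∎
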